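# The Retrospective Filter Trust Region Algorithm Can Diverge On A Coercive Polynomial And On A Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the retrospective filter trust region algorithm of Lu and Chen assumes that the iterates are bounded. We show that bounded level sets cannot replace this assumption, even with exact Hessians and exact subproblem solutions. First, for the radius rule and parameters of their experiments, we construct a coercive polynomial in two variables whose only critical point is a nondegenerate minimizer. From an open set of initial points, every iteration increases the objective and the iterates tend to infinity. Second, for the same rule and any admissible parameters with expansion factor above one, we construct a smooth, coercive, strictly convex function of two variables, with a degenerate minimizer, on which the iterates are unbounded. This failure is caused by the removal of dominated filter entries. Both examples concern the infinite sequence obtained with zero stopping tolerance. We also prove the convergence properties that survive, and show that neither example exists in one variable.

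**Key Words.** Unconstrained optimization, retrospective trust region method, multi-dimensional filter, divergence, coercive polynomial.

**AMS Classification.** 65K05, 90C30.

**Abbreviated title.** Divergence of the RFTR algorithm

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

in which $f$ is of class $C^2$ and coercive, that is, $f(x)\to+\infty$ as $\|x\|\to\infty$.

The basic trust region algorithm [2] uses one ratio both to accept a step and to change the radius. Bastin et al. [3] let the radius depend on a retrospective ratio, which tests the new model at the old point. Rieussec and Bastin [4] give a recent analysis covering both rules. These methods are monotone, so coercivity keeps their iterates bounded.

Filters were introduced by Fletcher and Leyffer [5] and made multi-dimensional by Gould, Leyffer and Toint [6]. Gould, Sainvitu and Toint [7] used a filter of gradients to accept uphill steps in (1.1), subject to an upper bound on $f$. Fatemi and Mahdavi-Amiri [8] gave a modified filter method all of whose limit points are critical.

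Lu and Chen [1] combined the gradient filter with the retrospective ratio in their algorithm RFTR, which has no upper bound on $f$. They proved that some limit point is critical, under their assumption A1 that the iterates are bounded. It is natural to ask whether A1 follows from coercivity, at least for polynomial or convex $f$. We answer this in the negative. The results below use exact Hessians, exact subproblem solutions and a class of radius rules that contains the rule implemented in [1].

(1) If the expansion factor exceeds $27/8$ and the filter margin is at most $0.3$, then RFTR can be a strict *ascent* method on a coercive polynomial in $R^2$ with a single critical point. From an open set of initial points the iterates have no limit point (Theorem 5.4). The values used in [1] are $3.5$ and $0.001$.

(2) For all admissible parameters with expansion factor above one, RFTR can have unbounded iterates on a coercive, strictly convex $C^\infty$ function on $R^2$ with bounded Hessian (Theorem 6.1).

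(3) For coercive $f$, the gradients always tend to zero along a subsequence. If the gradient is bounded away from zero at infinity, a critical limit point exists. If, in addition, $n=1$ or no filter entry is ever removed, then A1 holds (Theorem 4.1).

The closest earlier examples that we know are of a different kind. Yuan [9] constructed a monotone trust region sequence with non-critical limit points. Dai [10] and Mascarenhas [11] gave non-convergent descent sequences for line search methods, on a polynomial in the case of [10]. Bolte and Pauwels [12] gave smooth convex counterexamples for several other methods. In Diao's example [13] for BFGS-type methods, the iterates escape inside an unbounded level set. Our iterates leave every level set.

From [10, 11] we borrow the idea of prescribing self-similar iterates and derivatives before finding the function. The additional task here is to realize an attracting, unbounded orbit by a polynomial while controlling all its critical points. The mechanism behind (2) is a failure of the inclusion property of filter envelopes, a property discussed for constrained problems by Chin and Fletcher [14].

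Section 2 states the algorithm, and Section 3 collects assumptions and lemmas. The positive results are in Section 4. Sections 5 and 6 contain the two examples, and Section 7 concludes.

## 2. Algorithm

We write $g=\nabla f$ and $g_k=g(x_k)$. The norm is Euclidean. A filter $F$ is a finite set of vectors in $R^n$.

DEFINITION 2.1 A vector $y$ dominates $z$ if $|y_j|\le|z_j|$ for all $j$.

DEFINITION 2.2 A vector $y$ is acceptable for $F$ if every $z\in F$ has an index $j$ with
$$|y_j|\le |z_j|-\gamma_g\|z\|.$$

**Algorithm RFTR** [1]

*Step 0.* Choose $x_0$, $\Delta_0>0$, $0<\gamma_g<1/\sqrt n$, $0<\eta_1<1$, $0<\tilde\eta_1\le\tilde\eta_2<1$ and $0<\gamma_1\le\gamma_2<1<\gamma_3$. Put $F=\emptyset$ and $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise obtain $s_k$ by minimizing a model $m_k(x_k+s)$ over $\|s\|\le\Delta_k$. Put $x_k^+=x_k+s_k$ and
$$\rho_k=\frac{f(x_k)-f(x_k^+)}{m_k(x_k)-m_k(x_k^+)}.$$

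*Step 2.* There are three cases.

- Case 1: if $\rho_k\ge\eta_1$, put $x_{k+1}=x_k^+$.
- Case 2: if $\rho_k<\eta_1$ and $g(x_k^+)$ is acceptable for $F$, put $x_{k+1}=x_k^+$, remove the entries dominated by $g(x_k^+)$, and add $g(x_k^+)$ to $F$.
- Case 3: otherwise put $x_{k+1}=x_k$.

*Step 3.* In Cases 1 and 2 compute
$$\tilde\rho_{k+1}=\frac{f(x_k)-f(x_{k+1})}{m_{k+1}(x_k)-m_{k+1}(x_{k+1})}.$$
In Case 3, or if the denominator is zero, put $\tilde\rho_{k+1}=0$. Choose
$$\Delta_{k+1}\in\begin{cases}[\gamma_1\|s_k\|,\ \gamma_2\Delta_k], & \tilde\rho_{k+1}<\tilde\eta_1,\\ [\gamma_2\Delta_k,\ \Delta_k], & \tilde\eta_1\le\tilde\rho_{k+1}\le\tilde\eta_2,\\ [\max\{\Delta_k,\gamma_3\|s_k\|\},\ \gamma_3\Delta_k], & \tilde\rho_{k+1}>\tilde\eta_2.\end{cases}\tag{2.1}$$
Increase $k$ by one and return to Step 1.

Our results hold for every choice allowed by (2.1). The experiments in [1, Section 6] take $\gamma_1\|s_k\|$, $\Delta_k$ and $\max\{\Delta_k,\gamma_3\|s_k\|\}$ in the three lines. Multiplication of the radius by fixed factors is also covered. The general statement in [1] additionally permits rules that never enlarge the radius, and our examples do not apply to those.

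## 3. Basic Assumptions And Lemmas

We do not assume that the iterates are bounded. We use the following assumptions instead.

**B1** The function $f$ is of class $C^2$ and coercive.

**B2** The model $m_k$ is the second order Taylor polynomial of $f$ at $x_k$, and $s_k$ is a global solution of the subproblem.

**B3** $\liminf_{\|x\|\to\infty}\|g(x)\|>0$.

Assumption B3 is the analogue of Broughton's tameness condition [15], and is used only where stated. Throughout, the algorithm is assumed to generate an infinite sequence, so that $g_k\ne0$ for all $k$.

The proof of Theorem 4.2 in [1] compares a new filter entry with an earlier one, which may have been removed in the meantime. Our first lemma takes removals into account.

LEMMA 3.1 Suppose that infinitely many gradients $y_1,y_2,\dots$ are added to the filter. Then $\liminf_i\|y_i\|=0$. If $n=1$, or if the removal in Case 2 is omitted, then $y_i\to0$.

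PROOF If the first claim fails, then $\|y_i\|\ge\epsilon>0$ for all $i$. Let $i<l$. Domination is transitive, so when $y_l$ is tested, the filter contains an entry that dominates $y_i$, possibly $y_i$ itself. Hence there is an index $j$ with
$$|y_{lj}|\le|y_{ij}|-\gamma_g\epsilon. \tag{3.1}$$
The vectors $(\lfloor |y_{ij}|/(\gamma_g\epsilon)\rfloor)_{j\le n}$ have nonnegative integer components. They therefore have a subsequence that is nondecreasing in every component (Dickson's lemma). This contradicts (3.1).

Without removal, $y_i$ itself stays in the filter. The same argument then applies to any subsequence with norms at least $\epsilon$, so $y_i\to0$. If $n=1$, then $|y_{i+1}|\le(1-\gamma_g)|y_i|$. □

The next proof is the usual one; see [2, 3].

LEMMA 3.2 Suppose B1 and B2 hold and Case 2 occurs finitely often. Then $\{x_k\}$ is bounded and $\liminf_k\|g_k\|=0$.

PROOF The values $f(x_k)$ are eventually nonincreasing, so $\{x_k\}$ is bounded. Let $\beta>0$ bound $\|\nabla^2f\|$ within distance one of the iterates, and suppose $\|g_k\|\ge\epsilon>0$ for all $k$. Comparison with the Cauchy point gives
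$$m_k(x_k)-m_k(x_k^+)\ge\tfrac12\epsilon\min\{\epsilon/\beta,\Delta_k\}. \tag{3.2}$$
If $\|s_k\|\le1$, the actual reduction differs from the left side by at most $\beta\|s_k\|^2$. For an accepted step, it differs from the denominator of $\tilde\rho_{k+1}$ by at most the same amount. So there is $\sigma>0$ such that $\|s_k\|\le\sigma$ implies $\rho_k\ge\eta_1$ and $\tilde\rho_{k+1}>\tilde\eta_2$.

By (2.1), $\Delta_k\ge\min\{\Delta_0,\gamma_1\sigma\}$ for all $k$. Hence Case 1 occurs infinitely often, and (3.2) gives $f(x_k)\to-\infty$, a contradiction. □

We shall also need to change a Hessian at one point without losing convexity. A standard logarithmic cutoff does this.

LEMMA 3.3 Let $h$ be $C^\infty$ near $p$, with $H_0=\nabla^2h(p)$ positive definite. Let $\mathcal H$ be a compact set of positive definite matrices. There is a $C^\infty$ function $\chi$, equal to one near $p$ and supported in an arbitrarily small ball around $p$, such that for every $H\in\mathcal H$ the function
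$$h(x)+\tfrac12\chi(x)(x-p)^T(H-H_0)(x-p) \tag{3.3}$$
has a positive definite Hessian on that ball. At $p$, its value, gradient and Hessian are $h(p)$, $\nabla h(p)$ and $H$.

PROOF Fix a smooth $\zeta:R\to[0,1]$ that equals one on $(-\infty,-1]$ and zero on $[0,\infty)$. Put $\chi(x)=\zeta(\sigma\log(\|x-p\|/r))$ and $\chi(p)=1$. For $0<\sigma\le1$,
$$\|x-p\|\,\|\nabla\chi(x)\|+\|x-p\|^2\|\nabla^2\chi(x)\|=O(\sigma).$$
The Hessian of (3.3) is therefore
$$(1-\chi)H_0+\chi H+(\nabla^2h(x)-H_0)+O(\sigma).$$
For small $r$ and $\sigma$, this is positive definite on $\|x-p\|\le r$, uniformly in $H\in\mathcal H$. □

## 4. First Order Convergence Without Bounded Iterates

THEOREM 4.1 Suppose B1 and B2 hold.

(a) $\liminf_k\|g_k\|=0$.

(b) If B3 holds, then $\{x_k\}$ has a critical limit point.

(c) If B3 holds, and either $n=1$ or the removal in Case 2 is omitted, then $\{x_k\}$ is bounded. If $f$ is also convex, then $f(x_k)\to\min f$.

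PROOF Part (a) follows from Lemmas 3.1 and 3.2. Under B3, a sequence along which the gradient tends to zero is bounded. This gives (b).

For (c), first let Case 2 occur infinitely often. By Lemma 3.1 and B3, the points accepted in Case 2 form a bounded sequence with gradients tending to zero. No other iteration increases $f$. Hence $\{f(x_k)\}$ is bounded, and so is $\{x_k\}$. If $f$ is convex with minimizer $x^*$, then
$$f(x)-f(x^*)\le\|g(x)\|\,\|x-x^*\|. \tag{4.1}$$
So $f$ tends to $f(x^*)$ along the points accepted in Case 2, and hence along the whole sequence.

If Case 2 occurs finitely often, (c) follows from Lemma 3.2, (4.1) and eventual monotonicity. □

Coercive polynomials in one variable satisfy B3. So do coercive convex functions, by (4.1) and their at least linear growth. Thus, for $n=1$, the iterates are bounded in both classes.

The proof of Lemma 3.2 also applies to the basic and retrospective algorithms without a filter. On a coercive $C^2$ function with only one critical point, these two algorithms therefore converge to the minimizer from every initial point. Both functions constructed below are of this kind.

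## 5. Divergence On A Coercive Polynomial

Let $N_f(x)=x-\nabla^2f(x)^{-1}\nabla f(x)$ denote the Newton map. We first construct a function near an unbounded curve so that its Newton map preserves the curve and attracts nearby points. We then replace that function by a polynomial.

For $x=(u,v)\in R^2$ define the polynomials
$$\tau(x)=v-u^3,\qquad \omega(x)=(1+\tau(x)^2)(u-\tau(x)^{25})-1. \tag{5.1}$$
The map $x\mapsto(t,w)=(\tau(x),\omega(x))$ is a diffeomorphism of $R^2$. Its inverse $X(t,w)$ is given by
$$u=t^{25}+\frac{1+w}{1+t^2},\qquad v=t+u^3.$$
Functions of $(t,w)$ will be regarded as functions of $x$, and $\nabla$ always refers to $x$. Put
$$c(t)=X(t,0),\qquad \lambda=-(3/2)^{1/25},\qquad d(t)=c(\lambda t)-c(t),\qquad D=\operatorname{diag}(t^{25},t^{75}).$$

Let $\mathbb K$ be the field of real Laurent series $\sum_{i\le i_0}a_it^i$ that converge for large $|t|$. It contains the rational functions and is closed under differentiation and under $t\mapsto\lambda t$. We write $\dot a=(t/25)\,a'(t)$. The equation $\dot\varphi=a$ has a solution in $\mathbb K$ exactly when the constant term of $a$ is zero.

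All asymptotics in this section are for $|t|\to\infty$. Decimals are exact unless followed by dots. Since $\lambda^{25}=-3/2$ and $\lambda^{75}=-27/8$,
$$\dot c=D(c_*+o(1)),\qquad d=D(d_*+o(1)),\qquad \dot d-\dot c=D(e_*+o(1)), \tag{5.2}$$
where
$$c_*=(1,3),\qquad d_*=(-5/2,-35/8),\qquad e_*=(-7/2,-129/8).$$
We have $\det(c_*,d_*)=25/8$ and $\det(d_*,e_*)=25$. Let $G_*=(15.775,-3.3)$, and let $H_*$ be the symmetric matrix with
$$c_*^TH_*c_*=14.395,\qquad c_*^TH_*d_*=-5.875,\qquad d_*^TH_*d_*=25. \tag{5.3}$$
It is positive definite because $14.395\cdot25>5.875^2$.

LEMMA 5.1 There are $\varphi_0,\dots,\varphi_3\in\mathbb K$ such that $\Phi=\sum_{j=0}^3\varphi_j(t)w^j$ has the following properties for large $|t|$.

(a) At the point $c(t)$,
$$\Phi=t^2(73.4375+o(1)),\qquad D\nabla\Phi=t^2(G_*+o(1)),\qquad D\nabla^2\Phi\,D=t^2(H_*+o(1)). \tag{5.4}$$

(b) $N_\Phi(c(t))=c(\lambda t)$.

(c) The derivative of $w\mapsto\omega(N_\Phi(X(t,w)))$ vanishes at $w=0$.

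PROOF *The gradient and the value on the curve.* Let $\psi=-25t^2+\psi_0$, where $\psi_0$ is a constant. Define $G\in\mathbb K^2$ by
$$G^Td=\psi,\qquad G^T(\dot d-\dot c)=\dot\psi. \tag{5.5}$$
This system is nonsingular by (5.2). Since $G_*^Td_*=-25$ and $G_*^Te_*=-2$, we obtain
$$DG=t^2(G_*+o(1)),\qquad D\dot G=t^2((-14.513,\ 9.636)+o(1)). \tag{5.6}$$
In particular, $G^T\dot c=t^2(5.875+o(1))$.

The vector $G$ is affine in $\psi_0$, with coefficient $D^{-1}((-0.645,\ 0.14)+o(1))$. So the constant term of $G^T\dot c$ is affine in $\psi_0$ with slope $-0.225$. Choose $\psi_0$ to make this term zero, and take $\varphi_0\in\mathbb K$ with $\dot\varphi_0=G^T\dot c$. Then $\varphi_0=t^2(73.4375+o(1))$.

*The Hessian on the curve.* Define a matrix $H$ over $\mathbb K$ by
$$H\dot c=\dot G,\qquad Hd=-G. \tag{5.7}$$
Differentiating the first equation of (5.5) and using the second gives $\dot G^Td=-G^T\dot c$. This says $d^TH\dot c=\dot c^THd$, so $H$ is symmetric. Taking scalar products in (5.7) with $\dot c$ and $d$, and using (5.2), (5.3) and (5.6), gives $DHD=t^2(H_*+o(1))$.

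With the derivatives of $X$ taken at $(t,0)$, put
$$\varphi_1=G^TX_w,\qquad 2\varphi_2=X_w^THX_w+G^TX_{ww}.$$
The vectors $\nabla\Phi(c(t))$ and $G$ have the same scalar products with the basis $\dot c,X_w$, so they are equal. Differentiation along the curve gives $(\nabla^2\Phi-H)\dot c=0$. The choice of $\varphi_2$ gives $X_w^T(\nabla^2\Phi-H)X_w=0$. By symmetry, $\nabla^2\Phi(c(t))=H$. This proves (a), and (b) follows from (5.7). Both hold for any $\varphi_3$.

*Attraction.* The derivative of $N_\Phi$ at $c(t)$ in a direction $h$ is $-H^{-1}\nabla^3\Phi[h]\,d$. Let $\nu(t)=\nabla\omega(c(t))$, so that $\nu^T\dot c=0$ and $\nu^TX_w=1$. On the curve, the term $\varphi_3w^3$ contributes $6\varphi_3\,\nu\otimes\nu\otimes\nu$ to $\nabla^3\Phi$. The derivative in (c) therefore equals
$$\mu(t)-6\varphi_3(t)\,\big(\nu(t)^Td\big)\,\big(\nu(\lambda t)^TH^{-1}\nu(t)\big), \tag{5.8}$$
where $\mu\in\mathbb K$ does not depend on $\varphi_3$.

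The factor $\nu^Td$ is nonzero because $\dot c$ and $d$ are independent. If $Q$ is the rotation through $\pi/2$, then $\nu$ is a nonzero multiple of $Q\dot c$, and $Q^TH^{-1}Q=H/\det H$. So the last factor in (5.8) is a nonzero multiple of
$$\dot c(\lambda t)^T\dot G(t)=t^2\big(\tfrac32\cdot14.513-\tfrac{81}8\cdot9.636+o(1)\big)=t^2(-75.795+o(1)).$$
We can therefore choose $\varphi_3\in\mathbb K$ to make (5.8) vanish. □

Fix this $\Phi$. In the next lemma it is essential that $L$ is chosen before $f$.

LEMMA 5.2 For every $E>0$ there is a positive integer $L$ with the following property. Let $f=\sum_jf_j(t)w^j$ be a finite sum with $f_j\in\mathbb K$ and
$$f_j=O(|t|^E)\ \text{ for all }j,\qquad f_j-\varphi_j=O(|t|^{-2L})\ \text{ for }j\le3. \tag{5.9}$$
Then, for all large $T$, the Hessian of $f$ is positive definite on the open set
$$U_T=\{X(t,w): |t|>T,\ |w|<|t|^{-L}\},$$
and $N_f(U_T)\subset U_T$. Uniformly for $x=X(t,w)\in U_T$, we have $\tau(N_f(x))=\lambda t+o(1)$, and (5.4) holds for $f$ at $x$.

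PROOF At $x=X(t,w)$, the entries of $\nabla\Phi$, $\nabla^2\Phi$, $(\nabla^2\Phi)^{-1}$ and $N_\Phi$ are rational functions of $w$ over $\mathbb K$. So are $\Phi$, $\tau\circ N_\Phi$ and $\omega\circ N_\Phi$. Their denominators can be taken nonzero at $w=0$.

If $|w|$ is at most a sufficiently negative power of $|t|$, each denominator is at least half its value at $w=0$ in modulus. These functions and their first two $w$-derivatives are then bounded by a power of $|t|$. By Taylor's formula and Lemma 5.1, there is an integer $A\ge1$ such that the following hold for $|w|\le|t|^{-A}$.

(i) $\nabla\Phi(x)$ and $\nabla^2\Phi(x)^{-1}$ are $O(|t|^A)$. So are $\nabla\tau$ and $\nabla\omega$ within distance one of $N_\Phi(x)$.

(ii) $\Phi$, $\nabla\Phi$ and $\nabla^2\Phi$ differ from their values at $c(t)$ by $O(|t|^A|w|)$.

(iii) $\tau(N_\Phi(x))=\lambda t+O(|t|^A|w|)$ and $\omega(N_\Phi(x))=O(|t|^Aw^2)$.

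Under (5.9), the derivatives of $f-\Phi$ with respect to $(t,w)$ of order at most two are $O(|t|^{-2L}+|t|^Ew^2)$. Passing to derivatives in $x$ costs a fixed power of $|t|$, because $\tau$ and $\omega$ are fixed polynomials. After increasing $A$ by an amount that depends only on $E$, we thus have:

(iv) For $|w|\le|t|^{-L}$, the value, gradient and Hessian of $f-\Phi$ are $O(|t|^{A-2L})$.

The implied constants may depend on $f$ and $L$, but $A$ does not.

Take $L=5A+200$. By (ii) and (iv), the value, gradient and Hessian of $f$ at $x\in U_T$ differ from those of $\Phi$ at $c(t)$ by $O(|t|^{-200})$. Since $\|D\|=|t|^{75}$, this proves (5.4) for $f$, and hence positive definiteness.

By (i) and (iv), the two inverse Hessians at $x$ differ by $O(|t|^{3A-2L})$. Hence $N_f(x)-N_\Phi(x)=O(|t|^{4A-2L})$. With (i) and (iii), this gives
$$\tau(N_f(x))=\lambda t+O(|t|^{-200}),\qquad \omega(N_f(x))=O(|t|^{-L-200}).$$
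As $|\lambda|>1$, the point $N_f(x)$ lies in $U_T$ when $T$ is large. □

LEMMA 5.3 There is a coercive polynomial $f$ on $R^2$ to which Lemma 5.2 applies, and whose only critical point is a nondegenerate global minimizer.

PROOF *Construction.* Choose an integer $e\ge1$ with $\varphi_j=O(|t|^{2e})$ for $j\le3$. Let $L$ be given by Lemma 5.2 for $E=8e$.

The functions $t^i/(1+t^2)^m$ with $i,m\ge0$ attain every integer order at infinity. Cancelling leading terms successively, we find rational functions $p_0,\dots,p_3$, whose denominators are powers of $1+t^2$, with $p_j-\varphi_j=O(|t|^{-2L})$. We make three changes that preserve these properties.

First subtract $p_0'(0)\,t/(1+t^2)^{L+1}$ from $p_0$. Then $p_0'(t)/t$ is continuous on $R$ and has a positive limit at $\pm\infty$. Next subtract a large positive multiple of $(1+t^2)^{-L}$ from $p_0$. This adds a large positive multiple of $(1+t^2)^{-L-1}$ to $p_0'(t)/t$, so we can arrange that, for some $\sigma>0$,
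$$tp_0'(t)\ge\sigma t^2\quad\text{for all }t. \tag{5.10}$$
In particular, $p_0''(0)>0$. Finally add a large positive multiple of $(1+t^2)^{-L}$ to $p_2$, so that $2p_0''(0)p_2(0)>p_1'(0)^2$.

Let $(1+t^2)^m$ be a common denominator of the $p_j$. Let $S(w)$ be the cubic Taylor polynomial of $(1+w)^{-m}$ at zero. Fix an integer $J$ with $2J>m+6$, and put
$$h=(1+w)^mS(w)\sum_{j=0}^3p_j(t)w^j,\qquad P=(1+t^2)^e,\qquad W=w^4+w^{2J}.$$
We define
$$f=h+KP^4W, \tag{5.11}$$
with a large constant $K$. By (5.1), $(1+w)/(1+t^2)=u-\tau(x)^{25}$, so $f$ is a polynomial in $x$. Since $(1+w)^mS(w)=1+O(w^4)$, it satisfies (5.9).

*Coercivity.* There is $C>0$, independent of $K$, such that on all of $R^2$,
$$|h-p_0|+|h_t-p_0'|\le CP(|w|+w^{2J}),\qquad |h_w|\le CP(1+|w|^{2J-1}). \tag{5.12}$$
Let $K\ge C+1$. Since $K\xi^4-C\xi\ge-C$ for $\xi=P|w|\ge0$, we have $f\ge p_0(t)-C+w^{2J}$. By (5.10), $f$ has compact level sets in $(t,w)$, and hence in $x$.

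*Critical points.* At a critical point, $f_w=0$ and (5.12) give
$$KP^4(4|w|^3+2J|w|^{2J-1})\le CP(1+|w|^{2J-1}).$$
It follows that $P|w|\le(C/K)^{1/3}\le1$. In the equation $f_t=0$, both $p_0'$ and $K(P^4)'W$ have the sign of $t$ or vanish. So
$$\sigma|t|\le|h_t-p_0'|\le2C(C/K)^{1/3}.$$
Thus all critical points approach $(t,w)=(0,0)$ as $K\to\infty$.

On a small square around $(0,0)$, independent of $K$, the Hessian of $h$ in the variables $(t,w)$ is positive definite, by our choice of $p_0$ and $p_2$. On a possibly smaller square, $P^4W$ is convex. Indeed, $(P^4)'(0)=0$, $(P^4)''(0)>0$, and $WW''\ge\frac12(W')^2$ near zero, so its Hessian has nonnegative diagonal and determinant there.

For large $K$ this square contains all critical points. Hence there is at most one, and it is nondegenerate. A global minimizer exists by coercivity. □

THEOREM 5.4 Let $\Delta_0>0$. There are a coercive polynomial $f$ on $R^2$, whose only critical point is a nondegenerate global minimizer, and a nonempty open set $V$ with the following property. Suppose B2 holds, $\gamma_3>27/8$, $\gamma_g\le0.3$ and $x_0\in V$. Then every iteration of RFTR has a positive definite Hessian and accepts the full Newton step, and
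$$f(x_0)<f(x_1)<\cdots,\qquad f(x_k)\to+\infty,\qquad \|x_k\|\to\infty.$$

PROOF Take $f$ from Lemma 5.3. Let $x_0\in U_T$, and consider the Newton sequence $x_{k+1}=N_f(x_k)$, with $s_k=x_{k+1}-x_k$ and $t_k=\tau(x_k)$. We show that RFTR generates this sequence if $T$ is large and $\|s_0\|\le\Delta_0$. Below, $o(1)$ tends to zero as $T\to\infty$, uniformly in $k$ and $x_0$.

By Lemma 5.2, $t_{k+1}=\lambda t_k+o(1)$ and $f(x_{k+1})=(\lambda^2+o(1))f(x_k)>0$. Thus the values increase strictly to infinity, $\|x_k\|\to\infty$, and $\rho_k<0$.

*The filter test.* By (5.4),
$$g_k=\big((15.775+o(1))t_k^{-23},\ (-3.3+o(1))t_k^{-73}\big).$$
We have $|\lambda|^{-23}=0.688\ldots$. So, for large $T$, $|g_{k+1,1}|\le0.69|g_{k1}|$ and $\|g_k\|\le1.01|g_{k1}|$. For every $l\le k$ it follows that
$$|g_{k+1,1}|\le0.69|g_{l1}|\le|g_{l1}|-0.3\|g_l\|.$$
Every step is therefore accepted in Case 2.

*The retrospective ratio.* Put $t=t_{k+1}$ and $B=\nabla^2f(x_{k+1})$, and evaluate $D$ at this $t$. Since $g_{k+1}=-Bs_{k+1}$,
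$$m_{k+1}(x_k)-m_{k+1}(x_{k+1})=\tfrac12(x_k-x_{k+2})^TB(x_k-x_{k+2})-\tfrac12s_{k+1}^TBs_{k+1}.$$
Here $s_{k+1}=D(d_*+o(1))$ and
$$x_k-x_{k+2}=D\big((\tfrac56,\tfrac{665}{216})+o(1)\big)=D\big(\tfrac5{27}(7c_*+d_*)+o(1)\big).$$
By (5.3), $(7c_*+d_*)^TH_*(7c_*+d_*)=648.105$. Hence
$$\tilde\rho_{k+1}=\frac{73.4375\,(1-(2/3)^{2/25})}{\frac{25}2\,(1-648.105/729)}+o(1)=\frac{2.34\ldots}{1.38\ldots}+o(1)>1>\tilde\eta_2.$$

*The radius.* By (2.1), $\Delta_{k+1}\ge\gamma_3\|s_k\|$. On the other hand, $\|s_{k+1}\|=(27/8+o(1))\|s_k\|$. By induction, every Newton step is feasible. It is the unique solution of its subproblem because the Hessian is positive definite.

The choice of $T$ so far depends on $\gamma_3$, so the polynomial and the set $V$ in the statement are to be chosen for the given $\gamma_3$ as well as the given $\Delta_0$. Take an open disc $V_0$ whose closure lies in $U_T$. Choose $\kappa>0$ with $\|N_f(x)-x\|\le\kappa\Delta_0$ on $V_0$. Replace $f(x)$ by $f(\kappa x)$, and put $V=V_0/\kappa$. This divides all Newton steps by $\kappa$ and changes neither the ratios nor the filter tests. Now $\|s_0\|\le\Delta_0$ on $V$. □

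By (5.4), the Hessians at these iterates tend to zero, so the bound on model Hessians required in [1] holds. If the run is stopped as soon as $\|g_k\|\le\epsilon$, the returned objective value is of order $\epsilon^{-2/23}$ as $\epsilon\to0$. Tightening the tolerance makes the answer worse.

The retrospective ratio is essential to this behaviour. Under the classical rule every uphill step reduces the radius by a fixed factor, so a run consisting only of uphill steps has finite length.

## 6. Divergence On A Convex Function

The polynomial of Section 5 violates B3. We now show that B3, and even strict convexity, does not give bounded iterates when dominated entries are removed. A large filter entry has a large margin. Replacing it by a small dominating entry can therefore make previously forbidden gradients acceptable again.

THEOREM 6.1 Let $n=2$, fix any parameters allowed in Step 0, and let $0<r_0<\Delta_0/2$. There is a coercive, strictly convex $C^\infty$ function $f$ with minimizer $0$ and the following properties. Its Hessian is bounded, and is positive definite except at $0$. Under B2, for every initial point with
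$$r_0\le\|x_0\|\le\Delta_0-r_0,$$
RFTR accepts the full Newton step at every iteration, and $\|x_{3j}\|\to\infty$ and $f(x_{3j})\to+\infty$.

PROOF Fix $\Lambda\in(1,\gamma_3)$, and put
$$R_j=(\Delta_0-r_0/2)\Lambda^{j-1},\qquad \theta=1/\sqrt2-\gamma_g>0,\qquad e=(1,-1)/\sqrt2.$$
Let $\delta>0$ be small, and let $\beta_j=\delta^{2j}$ for $j\ge1$. We shall choose numbers $\epsilon_j$ with
$$0<\epsilon_j\le\delta\beta_j,\qquad 2\epsilon_{j+1}\le\theta\epsilon_j. \tag{6.1}$$
The constants in $O(\cdot)$ below do not depend on $j$, $\delta$, the $\epsilon_i$ or $x_0$. Define
$$a_j=-\delta\beta_je,\qquad b_j=\beta_je,\qquad q_j=a_1+(\theta\epsilon_j,R_j).$$
The iterates will be
$$x_0,\ a_1,\ b_1,\ q_1,\ a_2,\ b_2,\ q_2,\ \dots \tag{6.2}$$

*Values and gradients.* Let $I_0=[\delta,\infty)$ and $\ell_0(r)=r$. For $j\ge1$, let $I_j=[\delta\beta_j/2,\,2\beta_j]$ and $\ell_j(r)=\epsilon_j(1+r)$. These intervals are disjoint for $\delta<1/4$.

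Put $\phi=\ell_j$ on $I_j$. On the gap between $I_j$ and $I_{j-1}$, put $\phi=(1-\chi_j)\ell_j+\chi_j\ell_{j-1}$. Here $\chi_j$ is smooth, nondecreasing, zero near the left end, one near the right end, and independent of the $\epsilon_i$. By (6.1), $\ell_j<\ell_{j-1}$ on the gap. Thus $\phi>0$ and $\phi'>0$ on $(0,\infty)$.

Fix a smooth $\chi_0$ on $R^2$ that is zero for $\|x\|\le1$ and one for $\|x\|\ge2$, and set
$$h(x)=\int_0^{\|x\|}\phi(r)\,dr-\chi_0(x/\delta)\,a_1^Tx.$$
At radius $r>0$, the Hessian of the first term has eigenvalues $\phi'(r)$ and $\phi(r)/r$, and equals $I$ for $r\ge\delta$. The second term vanishes for $r\le\delta$ and has Hessian $O(\delta^2)$. So $\nabla^2h$ is positive definite away from zero.

For $\|x\|\ge2\delta$, $h(x)$ equals $\frac12\|x-a_1\|^2$ plus a constant of size $O(\delta^2)$. Moreover,
$$\nabla h(a_j)=-\epsilon_j(1+\delta\beta_j)e,\qquad \nabla h(b_j)=\epsilon_j(1+\beta_j)e,\qquad \nabla h(q_j)=(\theta\epsilon_j,R_j). \tag{6.3}$$

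*Hessians.* For $p\in\{a_j,b_j,q_j\}$, let $s$ be the step from $p$ to its successor in (6.2), and let $y=-\nabla h(p)$. The angle between $s$ and $y$ is $0$, $\pi/4+O(\delta)$ and $O(\delta)$ in the three cases. Hence the BFGS-type matrix
$$H(p)=\frac{yy^T}{y^Ts}+\frac{\|y\|}{\|s\|}\Big(I-\frac{ss^T}{\|s\|^2}\Big)$$
is positive definite and satisfies $H(p)s=y$. We have
$$H(a_j)=\kappa_jI\ \text{ with }0<\kappa_j\le\delta,\qquad H(b_j)=O(\epsilon_j),\qquad H(q_j)=I+O(\delta). \tag{6.4}$$

We obtain $f$ from $h$ by using Lemma 3.3 to install these Hessians in disjoint discs. At the points $q_j$ we use translates of a single cutoff, supported within distance $\delta$. The Hessians on these discs are then uniformly bounded.

Within distance $\delta\beta_j/2$ of $a_j$ or $b_j$, the function $h$ is $\epsilon_j(\|x\|+\|x\|^2/2)$ plus a constant. There we apply the lemma to $\|x\|+\|x\|^2/2$ with target $H(p)/\epsilon_j$, and multiply the correction by $\epsilon_j$. For fixed $j$ and $\delta$, this target stays in a compact set of positive definite matrices as $\epsilon_j$ varies. So the cutoff can be chosen independently of the $\epsilon_i$.

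Consequently, for $j\ge2$, the derivatives of $f$ of orders $1,\dots,j$ on the ring $\delta\beta_j/2\le\|x\|\le\delta\beta_{j-1}/2$ are bounded by $C_j\epsilon_{j-1}$, where $C_j$ does not depend on the $\epsilon_i$. Once $\delta$ is fixed, choose the $\epsilon_j$ successively so that (6.1) holds and $C_j\epsilon_{j-1}\le1/j$.

Every derivative of $f$ then tends to zero at the origin. Thus $f$ is $C^\infty$ and $g(0)=0$. Its Hessian is bounded, and positive definite away from zero. Hence $f$ is strictly convex with minimizer $0$, and therefore coercive.

*The ratios.* Near $x_0$, $f$ equals $\frac12\|x-a_1\|^2$ plus a constant. So (6.2) is the Newton sequence of $f$. There are three kinds of step, which we estimate by (6.3) and (6.4).

(i) Consider the step into $a_j$, from $x_0$ or $q_{j-1}$. Its length $R$ is at least $r_0/2$. The actual and predicted reductions are both $\frac12R^2(1+O(\delta))$, so Case 1 applies. Since $\|g(a_j)\|=\kappa_j\|b_j-a_j\|$, the retrospective denominator is $\frac12\kappa_jR^2(1+O(\delta))$. Hence $\tilde\rho>1$.

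(ii) For the step from $a_j$ to $b_j$, the actual reduction and the retrospective denominator are both $-\epsilon_j\beta_j(1+O(\delta))$. Hence $\rho<0$ and $\tilde\rho=1+O(\delta)$.

(iii) For the step from $b_j$ to $q_j$, both quantities are $-\frac12R_j^2(1+O(\delta))$. Again $\rho<0$ and $\tilde\rho=1+O(\delta)$.

For small $\delta$, all retrospective ratios exceed $\tilde\eta_2$.

*The filter test.* We claim that $F=\{g(b_j)\}$ on arrival at $b_j$. This holds for $j=1$ because the filter was empty. Assume it holds for $j$. The first component of $g(q_j)$ is
$$\theta\epsilon_j\le\theta\|g(b_j)\|=|g(b_j)_1|-\gamma_g\|g(b_j)\|,$$
so $q_j$ is accepted. The step to $a_{j+1}$ leaves the filter unchanged.

Each $z\in\{g(b_j),g(q_j)\}$ has $\|z\|\ge\epsilon_j$, and both its components are at least $\theta\epsilon_j$ in modulus. Its larger component satisfies $|z_i|-\gamma_g\|z\|\ge\theta\|z\|\ge\theta\epsilon_j$. By (6.1) and (6.3), $\|g(b_{j+1})\|\le\theta\epsilon_j$. So $g(b_{j+1})$ is acceptable and dominates both entries, which are removed. This proves the claim.

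*The radius.* By (2.1), the radius never decreases. The first three steps are shorter than $\Delta_0$. After the step to $q_j$, the radius is at least $\gamma_3R_j(1-O(\delta))$. The next three steps have length at most $\Lambda R_j(1+O(\delta))$. Since $\Lambda<\gamma_3$, all Newton steps are feasible for small $\delta$.

RFTR therefore generates (6.2), and $x_{3j}=q_j$. □

By Theorem 4.1(c), the same algorithm on the same function converges to the minimizer from every initial point if the removal in Case 2 is omitted. Unlike in Section 5, a small positive stopping tolerance would end this run near the minimizer. What fails here is boundedness and convergence of the infinite sequence.

## 7. Conclusion and perspectives

Of the first order conclusions in [1], the relation $\liminf\|g_k\|=0$ survives when bounded iterates are replaced by coercivity, under B2 and (2.1). The existence of a critical limit point does not survive, even for a planar polynomial with one critical point and the published parameters. Assumption B3 restores a critical limit point, but it does not restore boundedness, even for strictly convex functions. In both examples, two is the least possible dimension.

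The examples also identify safeguards. An upper bound on accepted objective values, as in [7], gives bounded iterates for coercive $f$. For coercive convex $f$, convergence of the values is restored by removing an entry $z$ in favour of $y$ only when
$$|y_j|-\gamma_g\|y\|\le|z_j|-\gamma_g\|z\|\quad\text{for all }j.$$
Such removals do not change the set of acceptable vectors, so Theorem 4.1(c) applies.

Our polynomial has high degree and the set $V$ may be very small, so we make no claim about how often divergence occurs in practice. We do not know the least possible degree, or whether the convex example can be made polynomial.

## References

[1] Y. Lu and Z. Chen, A retrospective filter trust region algorithm for unconstrained optimization, *Applied Mathematics*, 1(2010): 179-188.

[2] A. R. Conn, N. I. M. Gould and Ph. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[3] F. Bastin, V. Malmedy, M. Mouffe, Ph. L. Toint and D. Tomanos, A retrospective trust-region method for unconstrained optimization, *Math. Prog.*, 123(2010): 395-418.

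[4] J. Rieussec and F. Bastin, Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity, arXiv:2606.30202, 2026.

[5] R. Fletcher and S. Leyffer, Nonlinear programming without a penalty function, *Math. Prog.*, 91(2002): 239-269.

[6] N. I. M. Gould, S. Leyffer and Ph. L. Toint, A multidimensional filter algorithm for nonlinear equations and nonlinear least-squares, *SIAM J. Optim.*, 15(2004): 17-38.

[7] N. I. M. Gould, C. Sainvitu and Ph. L. Toint, A filter-trust-region method for unconstrained optimization, *SIAM J. Optim.*, 16(2005): 341-357.

[8] M. Fatemi and N. Mahdavi-Amiri, A filter trust-region algorithm for unconstrained optimization with strong global convergence properties, *Comput. Optim. Appl.*, 52(2012): 239-266.

[9] Y. Yuan, An example of non-convergence of trust region algorithms, in *Advances in Nonlinear Programming*, Kluwer, 1998: 205-215.

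[10] Y. H. Dai, A perfect example for the BFGS method, *Math. Prog.*, 138(2013): 501-530.

[11] W. F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, *Math. Prog.*, 147(2014): 253-276.

[12] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Prog.*, 195(2022): 553-603.

[13] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.

[14] C. M. Chin and R. Fletcher, On the global convergence of an SLP-filter algorithm that takes EQP steps, *Math. Prog.*, 96(2003): 161-177.

[15] S. A. Broughton, Milnor numbers and the topology of polynomial hypersurfaces, *Invent. Math.*, 92(1988): 217-241.
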